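\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the displacement smoothness\\ of entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

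\begin{document}
\maketitle

\begin{abstract}
Carlier, Chizat and Laborde proved that, for a cost of class $\Cc^{k+p}$ with $1\le p\le k$, the multi-marginal Schr\"odinger potentials trace a $\Cc^p$ curve in $\Cc^k$ when the marginals are displaced along transport plans, and that they are Lipschitz for the distance $W_2$. We give a short, self-contained proof. In the exponentials of the potentials, evaluated along the trajectories, the Schr\"odinger system is a polynomial equation in a fixed Hilbert space, and its linearization is coercive. The argument needs no relation between $p$ and $k$. It also gives the Lipschitz estimate for $W_1$, and shows that the entropic transport cost is as smooth along displacements as the cost function.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Entropic optimal transport, Schr\"odinger map, displacement interpolation.\\
\textbf{\textit{MSC Classification---}} 49Q22, 49K40, 47J07.}

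\section{Introduction}

The purpose of this note is to simplify the proof of a theorem of Carlier, Chizat and Laborde~\cite{CCL} on the response of entropic optimal transport to a displacement of the marginals. We first explain the statement and the idea with two marginals. Given compact convex sets $\Xx_1,\Xx_2\subset\RR^d$, probability measures $\mu_i\in\Pp(\Xx_i)$ and a smooth cost $c$, the problem is
\[
E(\mu_1,\mu_2)\coloneqq\min_{\pi\in\Pi(\mu_1,\mu_2)}\int c\dd\pi+\KL(\pi|\mu_1\otimes\mu_2),
\]
where $\Pi(\mu_1,\mu_2)$ denotes the set of couplings and $\KL$ the relative entropy.

\subsection{The Schr\"odinger map}

The minimizer has density $e^{\phi_1(x_1)+\phi_2(x_2)-c(x_1,x_2)}$ with respect to $\mu_1\otimes\mu_2$, where
\[
e^{-\phi_1(x_1)}=\int e^{\phi_2(x_2)-c(x_1,x_2)}\dd\mu_2(x_2),\qquad
e^{-\phi_2(x_2)}=\int e^{\phi_1(x_1)-c(x_1,x_2)}\dd\mu_1(x_1).
\]
Imposed at every point, these equations determine $(\phi_1,\phi_2)$ up to adding $(\kappa,-\kappa)$ with $\kappa\in\RR$. The \emph{Schr\"odinger map} $S$ sends $(\mu_1,\mu_2)$ to the class of $(\phi_1,\phi_2)$. We write $\tilde\Cc^k$ for the corresponding quotient of $\Cc^k(\Xx_1)\times\Cc^k(\Xx_2)$.

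\subsection{Main result and idea of the proof for two marginals}

Let $\mu_i^t$ be the law of $X_i^t=(1-t)X_i^0+tX_i^1$, where $(X_1^0,X_1^1)$ and $(X_2^0,X_2^1)$ are independent random pairs in $\Xx_1^2$ and $\Xx_2^2$. The following is the case $N=2$ of Theorem~\ref{thm:main}.

\begin{theorem}
Let $k\ge0$, $p\ge1$ and $c\in\Cc^{k+p}(\Xx_1\times\Xx_2)$. The curve $t\mapsto S(\mu_1^t,\mu_2^t)$ belongs to $\Cc^p([0,1];\tilde\Cc^k)$, and its speed is at most $C(\sum_i\EE|X_i^1-X_i^0|^2)^{1/2}$, where $C$ depends only on $d$, $k$ and $\|c\|_{\Cc^{k+1}}$.
\end{theorem}

We take as unknowns the random variables $a_i=e^{\phi_i(X_i^t)}$. They must be such that
\[
e^{-c(X_1^t,X_2^t)}\,a_1a_2
\]
has conditional expectation $1$ given either pair. This has three advantages.
\begin{enumerate}
\item Time enters only through the known kernel. No unknown function is composed with a moving point.
\item By independence, $\|a_1a_2\|_{L^2}=\|a_1\|_{L^2}\|a_2\|_{L^2}$. The equation is therefore polynomial, hence smooth, \emph{on $L^2$}, whereas the exponential need not even map $L^2$ to itself. In $L^2$ the linearization is invertible simply because the kernel is bounded below.
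\item The function $e^{-\phi_1}$ is the integral of $a_2$ against a smooth kernel, and vice versa. So regularity of the $a_i$ in $L^2$ is all that is needed for regularity of the $\phi_i$ in $\Cc^k$.
\end{enumerate}
The number of marginals plays no role in any of this.

\subsection{Discussion of prior work}

For $1\le p\le k$, Theorem~\ref{thm:main} is \cite[Thm.~2.3]{CCL}, and we know of no other proof of that full statement. Like~\cite{CCL}, we use the implicit function theorem and write the integrals over transport plans. In~\cite{CCL} the unknown lies in $\tilde\Cc^k$. One must then prove that composition with the moving points is differentiable, which is the source of the restriction $p\le k$. One must also invert the linearization in $\tilde\Cc^k$, by compactness and the Fredholm alternative, and bound the inverse separately, by comparing quotient $L^2$ norms and upgrading to $\Cc^k$. These steps are Lemmas~3.2--3.4 of~\cite{CCL}. Here they give way to the boundedness of a multilinear map and a one-line coercivity estimate.

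The differential approach goes back to Carlier and Laborde~\cite{CL}, who work in $L^\infty$ with fixed reference measures. From them we take the positive quadratic form behind the linearization, the normalization by zero means, and the idea of proving existence by connectedness. The same positivity appears as strong concavity of the dual problem in~\cite{RS,LC}. Passing from $L^2$ to uniform estimates through the equation itself is also a known device, see \cite{CL,CCL,GN}. Replacing measures by random variables is Lions' lifting \cite[Ch.~5]{CD}, and our Hilbert space is the part of degree at most one of Hoeffding's decomposition~\cite{Hoe}. For fixed marginals, smooth dependence on the cost or on a parameter in it is used in~\cite{CPT,NP,DLP}. The variables $e^{\phi_i}$ are the classical scalings of Sinkhorn's algorithm; Navas~\cite{Nav} uses them, with two marginals, to obtain analytic dependence in Sobolev spaces. What we add is the observation that, after lifting, the implicit function theorem applies to the scalings directly in $L^2$, and that this suffices for the whole theorem.

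For two marginals, Deligiannidis, De Bortoli and Doucet~\cite{DDD} obtain a $W_1$-Lipschitz estimate in the uniform norm from contraction in Hilbert's projective metric. That argument is specific to two marginals and does not address differentiability in $t$. For differentiability under additive perturbations of the marginals, see~\cite{GKRS}.

Section~\ref{sec:multi} states the results for any number of marginals, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:E}, which is not needed for the main theorem, treats the functional $E$. No result on entropic transport is assumed.

\section{The multi-marginal case}\label{sec:multi}

\paragraph{Notation and assumptions.}
Fix $N\ge2$ and nonempty compact convex sets $\Xx_1,\dots,\Xx_N\subset\RR^d$, with product $\Xx$. The subscript $-i$ means that the $i$-th factor is omitted, so that $x=(x_i,x_{-i})$. For $\bmu=(\mu_1,\dots,\mu_N)\in\prod_i\Pp(\Xx_i)$ we set $\mu=\otimes_i\mu_i$ and $\mu_{-i}=\otimes_{j\ne i}\mu_j$.

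Let $\Cc^m_u(\RR^n)$ be the Banach space of functions whose partial derivatives of order at most $m$ are bounded and uniformly continuous, with the norm $\|f\|_{\Cc^m_u}=\max_{|\alpha|\le m}\|\partial^\alpha f\|_\infty$. As in~\cite{CCL}, $\Cc^m(\Xx)$ and $\Cc^m(\Xx_i)$ consist of the restrictions of $\Cc^m$ functions on the whole space, normed by the infimum of $\max_{|\alpha|\le m}\|\partial^\alpha \tilde f\|_\infty$ over all extensions $\tilde f$. Multiplying a nearly optimal extension by a slowly varying cutoff shows that
\begin{equation}\label{eq:ext}
\text{each }c\in\Cc^m(\Xx)\text{ has an extension with }\ c\in\Cc^m_u(\RR^{Nd}),\quad\|c\|_{\Cc^m_u}\le\|c\|_{\Cc^m(\Xx)}+1 .
\end{equation}
We write $\bphi\sim\bphi'$ if the $\phi_i-\phi_i'$ are constants with sum zero. The space $\tilde\Cc^k$ is the quotient of $\prod_i\Cc^k(\Xx_i)$, normed by $\sum_i\|\phi_i\|_{\Cc^k}$, by this relation.

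\subsection{The multi-marginal Schr\"odinger system}

\begin{definition}
A family $\bphi\in\prod_i\Cc^0(\Xx_i)$ is a \emph{Schr\"odinger potential} for $\bmu$ if, for every $i$ and every $z\in\Xx_i$,
\begin{equation}\label{eq:system}
e^{-\phi_i(z)}=\int e^{\sum_{j\ne i}\phi_j(x_j)-c(z,x_{-i})}\dd\mu_{-i}(x_{-i}).
\end{equation}
\end{definition}

Once $c$ is extended to $\RR^{Nd}$, we extend $\phi_i$ to $\RR^d$ by \eqref{eq:system}. In terms of the density
\[
\rho(x)\coloneqq e^{\sum_i\phi_i(x_i)-c(x)},
\]
the system then says that $\int\rho(z,x_{-i})\dd\mu_{-i}(x_{-i})=1$ for all $i$ and all $z\in\RR^d$. In particular, $\rho\mu$ has marginals $\mu_1,\dots,\mu_N$.

\subsection{Existence, uniqueness and a priori bounds}

The following facts are standard, see \cite{CL,DG,CCL}. They show that the Schr\"odinger map $S$, which sends $\bmu$ to the class of its potentials, is well defined.

\begin{proposition}\label{prop:basic}
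Let $m\ge1$, $c\in\Cc^m_u(\RR^{Nd})$ and $\bmu\in\prod_i\Pp(\Xx_i)$.
\begin{itemize}
\item[(i)] If $\bphi$ is a potential for $\bmu$, then the $\phi_i$ and $\rho$ belong to $\Cc^m_u$. There is $M$, depending only on $N$, $m$ and a bound on $\|c\|_{\Cc^m_u}$, such that
\[
\rho\ge1/M,\qquad\|\rho\|_{\Cc^m_u}\le M,\qquad\text{and, for a suitable representative,}\quad\|\phi_i\|_{\Cc^m_u}\le M.
\]
\item[(ii)] Any two potentials for $\bmu$ are equivalent.
\item[(iii)] A potential for $\bmu$ exists.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:system}, $\phi_i=\kappa_i+\psi_i$, where $\kappa_i\in\RR$ and $e^{-\psi_i}$ is an average of the functions $e^{-c(\cdot,x_{-i})}$ against a probability measure. Thus $e^{-\psi_i}\ge e^{-\|c\|_\infty}$ and $\|e^{-\psi_i}\|_{\Cc^m_u}\le\|e^{-c}\|_{\Cc^m_u}$, which bounds $\psi_i$ in $\Cc^m_u$. The identity $\int\rho\dd\mu=1$ then bounds $|\sum_i\kappa_i|$. Choose the representative whose $\kappa_i$ are all equal.

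(ii) Let $\rho,\rho'$ come from $\bphi,\bphi'$. The measures $\rho\mu$ and $\rho'\mu$ have the same marginals, and $\log\rho-\log\rho'=\sum_i(\phi_i-\phi_i')$. Hence $\int(\rho-\rho')(\log\rho-\log\rho')\dd\mu=0$, so $\sum_i(\phi_i-\phi'_i)=0$ $\mu$-a.e. Integrating in $x_{-i}$, we see that $\phi_i-\phi_i'$ equals a constant $\kappa_i$ $\mu_i$-a.e., with $\sum_i\kappa_i=0$. By \eqref{eq:system}, $\phi_i-\phi_i'=-\sum_{j\ne i}\kappa_j=\kappa_i$ everywhere.

(iii) This is a by-product of our argument, see Section~\ref{sec:existence}. It is not used before that point.
\end{proof}

\subsection{Main result: regularity of the Schr\"odinger map}

Let $\gamma=(\gamma_1,\dots,\gamma_N)$ with $\gamma_i\in\Pp(\Xx_i\times\Xx_i)$. These plans need not be optimal. For $t\in[0,1]$, let $\mu_i^t$ be the image of $\gamma_i$ under $(x_i,y_i)\mapsto(1-t)x_i+ty_i$, and set
\[
\cost(\gamma)\coloneqq\sum_{i=1}^N\int|y_i-x_i|^2\dd\gamma_i(x_i,y_i).
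\]

\begin{theorem}\label{thm:main}
Let $k\ge0$ and $p\ge1$ be integers and let $c\in\Cc^{k+p}(\Xx)$. Then $t\mapsto S(\bmu^t)$ belongs to $\Cc^p([0,1];\tilde\Cc^k)$, and
\begin{equation}\label{eq:lip}
\|S(\bmu^t)-S(\bmu^s)\|_{\tilde\Cc^k}\le C\,|t-s|\sqrt{\cost(\gamma)}\qquad\text{for all }s,t\in[0,1],
\end{equation}
where $C$ depends only on $N$, $\|c\|_{\Cc^{k+1}}$ and the fixed integers $d$ and $k$.\footnote{The dependence on $d$ and $k$ is left implicit in~\cite{CCL}. Our proof involves $d$ only through a factor $\sqrt d$, which is unavoidable with these norms. Indeed, on $[0,1]^d\times[0,1]^d$ take $c(z,w)=\sin(z_1)\sin(w_1+\dots+w_d)$, $\mu_1^t=\delta_0$ and $\mu_2^t=\delta_{(t/d,\dots,t/d)}$. Then $\cost(\gamma)=1/d$, while $\phi_1^t(z)=\sin(z_1)\sin(t)$ up to a constant.}
\end{theorem}

Optimal plans give the following consequence.

\begin{corollary}
If $c\in\Cc^{k+1}(\Xx)$, then $\|S(\bmu)-S(\bnu)\|_{\tilde\Cc^k}\le C\big(\sum_iW_2(\mu_i,\nu_i)^2\big)^{1/2}$.
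\end{corollary}

A few more lines give the same bound for a weaker distance. For $N=2$ and $k=0$ this is the estimate of~\cite{DDD}.

\begin{proposition}\label{prop:W1}
In \eqref{eq:lip}, $\sqrt{\cost(\gamma)}$ can be replaced by $\sum_i\int|y_i-x_i|\dd\gamma_i$. In particular, $\|S(\bmu)-S(\bnu)\|_{\tilde\Cc^k}\le C\sum_iW_1(\mu_i,\nu_i)$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We use two textbook results about a real Hilbert space $\Hh$.
\begin{itemize}
\item \emph{Lax--Milgram} \cite[Ch.~5]{Bre}. A bounded operator $A$ on $\Hh$ with $\langle Ag,g\rangle\ge\|g\|^2/M$ for all $g$ is invertible, and $\|A^{-1}\|\le M$.
\item \emph{Implicit function theorem} \cite[\S10.2]{Die}. Let $F$ be an $\Hh$-valued map of class $\Cc^p$, $p\ge1$, near $(s,0)\in\RR\times\Hh$. If $F(s,0)=0$ and $D_hF(s,0)$ is invertible, there is a $\Cc^p$ curve $t\mapsto h^t$, defined near $s$, with $h^s=0$ and $F(t,h^t)=0$.
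\end{itemize}

Equip $\Omega=\prod_i(\Xx_i\times\Xx_i)$ with the probability measure $\otimes_i\gamma_i$. Write $\EE$ for the expectation, and $\EE_i$ for integration in all the pairs $(x_j,y_j)$ with $j\ne i$. Set
\[
V_i\coloneqq y_i-x_i,\qquad X_i^t\coloneqq x_i+tV_i\qquad(-1<t<2).
\]
For $t\in[0,1]$ the $X_i^t$ are independent with laws $\mu_i^t$. The vector $V=(V_1,\dots,V_N)$ is bounded and $\EE|V|^2=\cost(\gamma)$.

Let $c\in\Cc^{k+p}_u(\RR^{Nd})$. Fix $s\in[0,1]$ and a potential $\bphi$ for $\bmu^s$, with density $\rho$, so that
\begin{equation}\label{eq:one}
\EE[\rho(z,X^s_{-i})]=1\qquad\text{for all }i\text{ and all }z\in\RR^d.
\end{equation}
Let $M$ be given by Proposition~\ref{prop:basic}(i) with $m=k+1$. Constants $C$ depend only on $N$, $d$ and $M$. The same proposition with $m=k+p$ gives $\rho\in\Cc^{k+p}_u$. Since $V$ is bounded, the derivatives $\partial_t^\ell\rho(X^t)$ and $\partial_t^\ell\partial_z^\alpha\rho(z,X^t_{-i})$, for $\ell\le p$ and $|\alpha|\le k$, are bounded and uniformly continuous jointly in $t$, $z$ and the point of $\Omega$. Hence
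\begin{equation}\label{eq:kernels}
t\mapsto\rho(X^t)\in L^\infty(\Omega)\quad\text{and}\quad t\mapsto\rho(\cdot,X^t_{-i})\in\Cc^0\big(\Omega;\Cc^k_u(\RR^d)\big)\quad\text{are of class }\Cc^p.
\end{equation}

\subsection{Solving the system in $L^2$}

View each $L^2(\gamma_i)$ as a subspace of $L^2(\Omega)$. Let $\Hh_1=L^2(\gamma_1)$ and, for $i\ge2$, let $\Hh_i$ consist of the elements of $L^2(\gamma_i)$ with mean zero. By independence these closed subspaces are orthogonal. Let $\Hh$ be their sum, whose elements we write as $h=h_1+\dots+h_N$, and let $P$ be the orthogonal projection onto $\Hh$. Since $\Hh=L^2(\gamma_1)+\dots+L^2(\gamma_N)$, we have $Pf=0$ if and only if $\EE_if=0$ for all $i$.

\begin{lemma}\label{lem:L2}
There is a $\Cc^p$ curve $t\mapsto h^t\in\Hh$, defined near $s$, such that $h^s=0$ and
\begin{equation}\label{eq:lifted}
\EE_i\Big[\rho(X^t)\prod_{j=1}^N(1+h_j^t)\Big]=1\quad\text{a.s., for all }i.
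\end{equation}
Its derivative $\dot h$ at $t=s$ satisfies $\|\dot h\|_{L^2}\le M\|P[\nabla\rho(X^s)\cdot V]\|_{L^2}\le C\sqrt{\cost(\gamma)}$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:lifted} reads $F(t,h^t)=0$, where
\[
F(t,h)\coloneqq P\Big[\rho(X^t)\prod_{j}(1+h_j)-1\Big]\in\Hh.
\]
By independence, $\|\prod_ja_j\|_{L^2}=\prod_j\|a_j\|_{L^2}$ for $a_j\in L^2(\gamma_j)$. The product is thus a bounded multilinear map into $L^2(\Omega)$, and $F$ is of class $\Cc^p$ by \eqref{eq:kernels}. By \eqref{eq:one}, $F(s,0)=0$. The operator $A=D_hF(s,0)$ is given by $Ag=P[\rho(X^s)g]$, so
\[
\langle Ag,g\rangle=\EE[\rho(X^s)g^2]\ge\|g\|_{L^2}^2/M\qquad\text{for all }g\in\Hh.
\]
Hence $A$ is invertible with $\|A^{-1}\|\le M$, and the implicit function theorem provides $h^t$. Differentiating $F(t,h^t)=0$ at $t=s$ gives
\begin{equation}\label{eq:hdot}
A\dot h=-P[\nabla\rho(X^s)\cdot V].
\end{equation}
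The estimate follows, since $|\nabla\rho|\le M\sqrt{Nd}$.
\end{proof}

\subsection{Recovering the potentials}

\begin{lemma}\label{lem:local}
There is a $\Cc^p$ curve $t\mapsto\bphi^t\in\Cc^k_u(\RR^d)^N$, defined near $s$, such that $\bphi^t$ is a potential for $\bmu^t$ whenever $t\in[0,1]$. Its derivative at $t=s$ satisfies $\|\dot\phi_i\|_{\Cc^k_u}\le C\sqrt{\cost(\gamma)}$ for all $i$.
\end{lemma}

\begin{proof}
For $z\in\RR^d$, set
\begin{equation}\label{eq:b}
b_i^t(z)\coloneqq\EE\Big[\rho(z,X^t_{-i})\prod_{j\ne i}(1+h_j^t)\Big].
\end{equation}
This is a bounded multilinear function of the kernel $\rho(\cdot,X^t_{-i})$ and of the factors $1+h_j^t\in L^2(\gamma_j)$, with values in $\Cc^k_u(\RR^d)$. By \eqref{eq:kernels} and Lemma~\ref{lem:L2}, $t\mapsto b_i^t$ is therefore of class $\Cc^p$. Also $b_i^s\equiv1$ by \eqref{eq:one}. Since multiplication is continuous on $\Cc^k_u$, the logarithm is given near $1$ by a convergent power series in that space. So
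\[
\phi_i^t\coloneqq\phi_i-\log b_i^t
\]
is a $\Cc^p$ curve in $\Cc^k_u(\RR^d)$ for $t$ near $s$. Now \eqref{eq:lifted} says that $(1+h_i^t)\,b_i^t(X_i^t)=1$, that is,
\begin{equation}\label{eq:scaling}
1+h_i^t=e^{\phi_i^t(X_i^t)-\phi_i(X_i^t)}\quad\text{a.s.}
\end{equation}
Inserting this in \eqref{eq:b} and multiplying by $e^{-\phi_i(z)}$, we get
\[
e^{-\phi_i^t(z)}=\EE\Big[e^{\sum_{j\ne i}\phi_j^t(X_j^t)-c(z,X^t_{-i})}\Big]\qquad\text{for every }z\in\RR^d,
\]
which is the system \eqref{eq:system} for $\bmu^t$. Finally, differentiating \eqref{eq:b} at $t=s$ gives
\[
-\dot\phi_i(z)=\dot b_i(z)=\EE\Big[\nabla_{x_{-i}}\rho(z,X^s_{-i})\cdot V_{-i}+\rho(z,X^s_{-i})\sum_{j\ne i}\dot h_j\Big].
\]
The variable $z$ occurs only in $\rho$, and $\|\rho\|_{\Cc^{k+1}_u}\le M$. As the $\dot h_j$ are orthogonal,
\begin{equation}\label{eq:phidot}
\|\dot\phi_i\|_{\Cc^k_u}\le M\sqrt{Nd}\;\EE|V|+M\|\dot h\|_{L^2}\le C\sqrt{\cost(\gamma)}.\qedhere
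\end{equation}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:basic}(iii)}\label{sec:existence}

Pick $w\in\Xx$ and take $\gamma_i=\delta_{w_i}\otimes\mu_i$, so that $\bmu^1=\bmu$. Let $I$ be the set of $t\in[0,1]$ for which $\bmu^t$ has a potential. It contains $0$, with $\phi_i(z)=c(z,w_{-i})-\frac{N-1}{N}c(w)$. It is open in $[0,1]$ by Lemma~\ref{lem:local} with $k=0$ and $p=1$. It is also closed. Indeed, if $t_n\in I$ and $t_n\to t$, then by Proposition~\ref{prop:basic}(i) and the Arzel\`a--Ascoli theorem suitable potentials for $\bmu^{t_n}$ converge uniformly on the $\Xx_i$ along a subsequence. Since $X^{t_n}\to X^t$ uniformly, \eqref{eq:system} passes to the limit. Hence $1\in I$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Extend $c$ by \eqref{eq:ext} with $m=k+p$, and let $s\in[0,1]$. By uniqueness, for $t\in[0,1]$ near $s$, $S(\bmu^t)$ is the image of the curve $\bphi^t$ of Lemma~\ref{lem:local} under restriction to the $\Xx_i$ and passage to the quotient. This operation is linear and has norm at most $1$. So $t\mapsto S(\bmu^t)$ is of class $\Cc^p$.

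Now repeat this with $p=1$ and the extension \eqref{eq:ext} for $m=k+1$. Then $M$ depends only on $N$, $k$ and $\|c\|_{\Cc^{k+1}(\Xx)}$, and Lemma~\ref{lem:local} bounds the derivative of $t\mapsto S(\bmu^t)$ by $C\sqrt{\cost(\gamma)}$ at every $s$. Integrating gives \eqref{eq:lip}.\qed

\subsection{Proof of Proposition~\ref{prop:W1}}

Let $f=\nabla\rho(X^s)\cdot V$. Differentiating \eqref{eq:one} in $z$ shows that
\begin{equation}\label{eq:cancel}
\EE_i[\nabla_{x_i}\rho(X^s)\cdot V_i]=0.
\end{equation}
Only the $V_j$ with $j\ne i$ thus contribute to $\EE_if$, and $|\EE_if|\le C\,\EE|V|$ almost surely. For $g\in\Hh$ we deduce that
\[
|\EE[fg]|=\Big|\sum_i\EE[g_i\,\EE_if]\Big|\le C\,\EE|V|\;\|g\|_{L^2},
\]
that is, $\|Pf\|_{L^2}\le C\,\EE|V|$. By Lemma~\ref{lem:L2} and \eqref{eq:phidot}, $\|\dot\phi_i\|_{\Cc^k_u}\le C\,\EE|V|\le C\sum_j\EE|V_j|$. We conclude as in Section~\ref{sec:mainproof}.\qed

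\section{Smoothness of entropic optimal transport}\label{sec:E}

Let $E(\bmu)$ be the minimum of $\int c\dd\pi+\KL(\pi|\mu)$ over the couplings $\pi$ of $\mu_1,\dots,\mu_N$. If $\bphi$ is a potential for $\bmu$, this objective equals $\sum_i\int\phi_i\dd\mu_i+\KL(\pi|\rho\mu)$. Since $\rho\mu$ is itself a coupling,
\begin{equation}\label{eq:value}
E(\bmu)=\sum_i\int\phi_i\dd\mu_i .
\end{equation}
The next statement is \cite[Thm.~4.1]{CCL}, with the assumption $c\in\Cc^{2p-1}$ weakened to $c\in\Cc^p$. No further weakening is possible, because $E(\bmu^t)=c(X^t)$ when the $\gamma_i$ are Dirac masses.

\begin{theorem}
If $c\in\Cc^p(\Xx)$ with $p\ge1$, then $e(t)\coloneqq E(\bmu^t)$ is of class $\Cc^p$ on $[0,1]$, and
\begin{equation}\label{eq:eprime}
e'(t)=\sum_i\EE[\nabla\phi_i^t(X_i^t)\cdot V_i],
\end{equation}
where $\bphi^t$ is any potential for $\bmu^t$. If $c\in\Cc^2(\Xx)$, then $e'$ is $C\cost(\gamma)$-Lipschitz, with $C$ depending only on $N$, $d$ and $\|c\|_{\Cc^2}$. In particular, $E$ and $-E$ are displacement semi-convex.
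\end{theorem}

\begin{proof}
We use Section~\ref{sec:proofs} with $k=0$. By \eqref{eq:value} and \eqref{eq:scaling}, for $t\in[0,1]$ near $s$,
\[
e(t)=\sum_i\EE[\phi_i(X_i^t)]+\sum_i\EE[\log(1+h_i^t)].
\]
The first sum is $\Cc^p$ in $t$ because $\phi_i\in\Cc^p_u$. For the second, \eqref{eq:lifted} gives
\[
(1+h_i^t)^{-1}=\EE_i\Big[\rho(X^t)\prod_{j\ne i}(1+h_j^t)\Big].
\]
By multilinearity and \eqref{eq:kernels}, the right-hand side is a $\Cc^p$ curve in $L^\infty(\gamma_i)$, equal to $1$ at $t=s$. Its logarithm is therefore $\Cc^p$ near $s$, and so is $e$.

At $t=s$ the second sum has derivative $\EE[\dot h]$. Using \eqref{eq:one}, then \eqref{eq:hdot} tested against $1\in\Hh$, then \eqref{eq:cancel}, we find
\[
\EE[\dot h]=\EE[\rho(X^s)\dot h]=-\EE[\nabla\rho(X^s)\cdot V]=0.
\]
This proves \eqref{eq:eprime}. If $c\in\Cc^2(\Xx)$, Proposition~\ref{prop:basic}(i) with $m=2$ and Theorem~\ref{thm:main} with $k=1$ give
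\[
\big|\big(\nabla\phi_i^t(X_i^t)-\nabla\phi_i^s(X_i^s)\big)\cdot V_i\big|\le C\,|t-s|\,\big(|V_i|+\sqrt{\cost(\gamma)}\big)\,|V_i|.
\]
Taking expectations and summing over $i$ yields $|e'(t)-e'(s)|\le C|t-s|\cost(\gamma)$. Hence both functions $t\mapsto\pm e(t)+\frac C2\cost(\gamma)\,t^2$ are convex. For optimal plans $\gamma_i$ this is the stated semi-convexity.
\end{proof}

\end{document}
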